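# A universal constant gain for the continuous-discrete feedback particle filter

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The continuous-discrete feedback particle filter (FPF) moves its particles with the control $KY_n+u$. This looks affine in the observation $Y_n$, but in nonlinear problems $K$ and $u$ themselves depend on $Y_n$. In this paper we ask whether an exact control can be truly affine in $Y_n$, and we prove that it can. We construct one gain $K^*(\lambda)$, independent of the state, the data and the model. For every smooth positive prior and every smooth sensor, there is a smooth drift $u(x,\lambda)$ such that the control $K^*y+u$ carries the prior exactly to the posterior, for all observations $y$ at once. More generally, every smooth family of orientation-preserving diffeomorphisms of $\mathbb R^d$, indexed by $y\in\mathbb R^m$, is the time-one map of such a control.

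**KEYWORDS** Optimal filtering; feedback particle filter; constant gain; exact ensemble controllability

## 1. Introduction

A filter must turn a prior into a posterior each time an observation arrives. For linear Gaussian systems, the Kalman update does this exactly and has three further properties:

- *Affine:* the observation enters only through multiplication by a gain.
- *Constant gain:* the gain does not depend on the state.
- *Offline:* all coefficients are known before the observation arrives.

The FPF (Yang et al., 2013, 2014) and the related particle flows (Daum & Huang, 2008; Reich, 2011) extend the feedback structure to nonlinear systems. In the continuous-discrete FPF, however, all three properties are lost, because the gain solves a Poisson equation whose weight contains the current observation.

In practice the gain is often replaced by a state-independent one, which leads to filters of ensemble Kalman type. These are exact in the mean-field limit for linear Gaussian models, and in general only approximate (Taghvaei et al., 2018). Accordingly, the $L^p$ bound of Chen et al. (2022) contains a control error $\gamma_{n,p}$ that need not vanish as the number of particles grows. The usual remedy is a better state-dependent gain (Taghvaei & Mehta, 2023; Wang et al., 2026). Another is to prepare a transport map in advance, as a nonlinear function of both state and observation (Spantini et al., 2022; Taghvaei & Hosseini, 2022).

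The question of this paper comes from reading equation (6) of Chen et al. (2022) literally. **Is there an exact control $KY_n+u$ in which neither $K$ nor $u$ depends on $Y_n$?**

There are two reasons to expect a negative answer. Along the usual homotopy, such a control forces the noise-free observation to be Gaussian (Remark 2.1). Also, $K$ and $u$ are functions of $d+1$ variables, while the update is a function of $d+m$ variables. Our main result is that the answer is nevertheless positive, and that one state-independent gain serves all smooth models. The result is an existence theorem, and no claim of numerical efficiency is made.

In control terms, we steer a continuum of systems, indexed by $y$, exactly and with one common state feedback. The closest results known to us are the following. With open-loop controls, continuum ensembles can be steered approximately (Li & Khaneja, 2009; Agrachev et al., 2016; Agrachev & Sarychev, 2020), and exact steering meets obstructions (Beauchard et al., 2010). Exact results are available for finite ensembles (Agrachev et al., 2016; Gugat, 2026). Agrachev and Caponigro (2009) realize a single diffeomorphism exactly by feedback. Berger et al. (2022) realize families exactly as renormalizations, but their realizing maps may depend freely on the parameter. We know of no earlier exact realization of arbitrary smooth families by a parameter-independent feedback.

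The proof rests on two mechanisms.

1. A small excursion of the gain shifts each particle in proportion to $y$, and an oscillatory drift converts this shift into a phase. Identity (9) then produces every Fourier mode in $y$ with at most $m$ Lie brackets, at a cost polynomial in the frequency.
2. Since the bracket depth is bounded, successive corrections converge superlinearly. Infinitely many of them fit into unit pseudo-time and add up to a smooth drift.

Combining brackets with Fourier expansions is an idea found in Agrachev et al. (2016) and Berger et al. (2022). The iteration with smoothing follows Moser (1961), and the splitting into small diffeomorphisms is the classical fragmentation argument (Banyaga, 1997).

*Notations:* Smooth means $C^\infty$. $\mathbb B_R$ is the closed centered ball of radius $R$ in $\mathbb R^d$, $Q_R=[-R,R]^m$, and $e_i$ are coordinate vectors. $[f]_r$ is the supremum of the partial derivatives of $f$ of order exactly $r$, in all variables, and $\|f\|_r=\max_{l\le r}[f]_l$. The time-one flow of a vector field $f$ is $e^f$, and $[V,Z]=DZ\,V-DV\,Z$. Flows, brackets, compositions and inverses are taken in $x$, with $y$ fixed. Constants $C$ depend only on $d$ and $m$, and $C_r$ also on $r$.

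Section 2 formulates the problem. Section 3 defines the gain and states the results, and Section 4 proves the main theorem. Section 5 discusses its limitations, and Section 6 concludes.

## 2. Preliminary

We consider the system

$$dX_t=a(X_t)\,dt+dB_t,\tag{1}$$

$$Y_n=h(X_{t_n})+W_n,\tag{2}$$

with $X_t\in\mathbb R^d$, $Y_n\in\mathbb R^m$ and $t_n=n\Delta t$. The initial state, the standard Brownian motion $B$ and the standard Gaussian vectors $W_n$ are independent. The law $\pi_{0|0}$ of $X_0$ is arbitrary. We write $\pi_{n|n-1}$ and $\pi_{n|n}$ for the prior and the posterior at time $t_n$.

**Assumption 2.1:** $a$ is smooth and globally Lipschitz, and $h$ is smooth.

### 2.1 Feedback particle filter

Let $\rho_0$ be a prior density and $y$ the observed value. The homotopy

$$\rho(x,\lambda;y)=\frac{\rho_0(x)}{Z(\lambda,y)}\exp\Big[\lambda\Big(y^Th(x)-\tfrac12|h(x)|^2\Big)\Big],\qquad 0\le\lambda\le1,\tag{3}$$

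joins the prior to the posterior. The FPF moves each particle by

$$\frac{dS}{d\lambda}=K(S,\lambda)\,y+u(S,\lambda),\tag{4}$$

where $K$ and $u$ are chosen so that $S(\lambda)$ has density (3). They are obtained from Poisson equations with weight $\rho(\cdot,\lambda;y)$ (Chen et al., 2022, Theorem 2.1), so in general they depend on $y$.

### 2.2 Offline controls

We call a control (4) *offline* if $K$ and $u$ do not depend on $y$. We call it *exact* if, for every $y$, its time-one map carries $\rho_0$ to $\rho(\cdot,1;y)$. As is customary, a *constant gain* is one that depends on $\lambda$ only. An offline control with constant gain thus reads

$$\frac{dS}{d\lambda}=K(\lambda)\,y+u(S,\lambda).\tag{5}$$

**Remark 2.1:** The following elementary observation serves only as motivation. Suppose that a smooth offline control follows (3) for all $\lambda$ and $y$, with $\rho_0$ smooth and positive. Dividing the continuity equation by $\rho$ shows that $\partial_\lambda\log Z$ is a polynomial of degree at most two in $y$. Since $Z(0,y)=1$, so is $\log Z$. Hence the prior law of $h(X)$, reweighted by $e^{-\lambda|h|^2/2}$, is Gaussian. Letting $\lambda\to0$, we find that $h(X)$ is itself Gaussian, possibly degenerate. An offline control must therefore leave the path (3) in general.

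### 2.3 Families of diffeomorphisms

A *family* is a smooth map $(x,y)\mapsto T_y(x)$ on $\mathbb R^d\times\mathbb R^m$ such that each $T_y$ is an orientation-preserving diffeomorphism of $\mathbb R^d$. An *isotopy* is a jointly smooth path $G^t$, $0\le t\le1$, of families with $G^0=\mathrm{id}$. It is *supported in* $A\subset\mathbb R^d$ if $G^t_y(x)=x$ whenever $x\notin A$.

A probability density $p(x;y)$ with a Euclidean parameter $y$ is *regular* if it is positive and jointly smooth, and $y\mapsto p(\cdot;y)$ is smooth into $L^1(\mathbb R^d)$.

**Proposition 2.1:**

*(i) For regular densities $p^0,p^1$, there is a family $T$ such that $T_y$ carries $p^0(\cdot;y)$ to $p^1(\cdot;y)$ for every $y$.*

*(ii) If $\rho_0$ is smooth and positive and $h$ is smooth, then $\rho(x,1;y)$ is regular. Under Assumption 2.1, for $n\ge1$, the densities $\pi_{n|n-1}$ and $\pi_{n|n}$ are regular in the parameter $(y_1,\dots,y_n)$.*

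Part (i) is a version of the theorems of Moser (1965) and Greene and Shiohama (1979). See Pelayo and Tang (2016) for compact parameter spaces. A proof of the form needed here is given in Appendix 1.

## 3. The exactness of the FPF with a universal gain

### 3.1 The universal gain

Fix an integer $k\ge0$ and a function $\beta\in C_c^\infty(0,1)$ with integral one. Let $\beta_I$ be its rescaling to an interval $I$, again with integral one. We build gains from three kinds of pieces.

- A *move* $\tau_i^\theta$ is the gain $\theta\beta_I\,e_1e_i^T$. With $u=0$, it applies the translation $\tau_i^\theta(x)=x+\theta y_ie_1$.
- A *pause* is the gain $0$. With $u=\beta_I(\lambda)f(x)$, it applies $e^f$. We call $f$ a *pulse*.
- A *copy* of a gain $K$ on $I=[\lambda_0,\lambda_0+\ell]$ is $\ell^{-1}K((\lambda-\lambda_0)/\ell)$. With the drift rescaled in the same way, it applies the same map as $K$.

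Whenever a finite list of pieces is placed on an interval, the pieces receive subintervals of equal length.

A *cycle of amplitude* $\delta$ consists of a pause followed, for each $1\le i\le m$ and $s=\pm1$, by the move $\tau_i^{s\delta}$, a pause, and the move $\tau_i^{-s\delta}$. By using a pulse $f$ in one of its pauses, a cycle can apply any one map of the form

$$\exp\big(f(\,\cdot+s\delta y_ie_1)\big),\qquad s\in\{0,1,-1\}.\tag{6}$$

We call (6) a *letter* of amplitude $\delta$ with pulse $f$. Its inverse is the letter with pulse $-f$.

For $j\ge1$, let $I_j=[1-2^{1-j},1-2^{-j}]$, and put

$$\sigma=1+\frac1{2m+2},\qquad b=(k+1)(m+2),\qquad \omega_j=\exp(\sigma^j),$$

$$M_j=\lceil\omega_j^{m+1}\rceil,\qquad\delta_j=\omega_j^{-b},\qquad\theta_j=2^{-(k+2)j}.\tag{7}$$

We define three gains, each equal to zero at $\lambda=1$, by listing their pieces on $I_j$.

- $K^{(1)}$: $M_j$ cycles of amplitude $\delta_j$.
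- $K^{(2)}$: a pause, a copy of $\theta_jK^{(1)}$, and a pause.
- $K^*$: a copy of $\theta_jK^{(2)}$, followed for each $i=1,\dots,m$ by a pause, the move $\tau_i^{\theta_j}$, a copy of $\theta_jK^{(2)}$, the move $\tau_i^{-\theta_j}$, and a pause.

On $I_j$, the $C^k$ norm is $O(\delta_j(2^jM_j)^{k+1})$ for the first gain and $O(\theta_j2^{j(k+1)})$ for the other two. These bounds tend to zero. Hence all three gains are $C^k$, and their derivatives up to order $k$ vanish at both endpoints. Each has integral zero over every $I_j$. In particular, a cycle or a copy on which $u=0$ acts as the identity.

Only the first row of $K^*$ is nonzero, and this row depends only on $m$ and $k$.

### 3.2 Exactness and error analysis

**Theorem 3.1 (Main Theorem):** *Let $d,m\ge1$. For every family $T$ there is $u\in C^\infty(\mathbb R^d\times\mathbb R;\mathbb R^d)$, vanishing for $\lambda\notin[0,1]$, with the following property. For all $(x,y)\in\mathbb R^d\times\mathbb R^m$, the solution of*

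$$\frac{dS}{d\lambda}=K^*(\lambda)\,y+u(S,\lambda),\qquad S(0)=x,$$

*exists on $[0,1]$ and satisfies $S(1)=T_y(x)$.*

Together with Proposition 2.1, this answers our question.

**Corollary 3.1:** *For every smooth positive prior density and every smooth $h$, there is an exact offline control with the constant gain $K^*$ and a smooth drift.*

**Remark 3.1:** Rescaling $y$ shows that Theorem 3.1 holds for $\theta K^*$ with any $\theta>0$. It then holds for every continuous constant gain that contains a copy of $\theta K^*$ on some subinterval, since the remaining parts act as translations that can be absorbed into $T$. So any continuous constant gain, such as a Kalman gain, becomes universal after an arbitrarily small change in $L^1(0,1)$.

Under Assumption 2.1, fix for each $n$ a family $T^n_{y_1,\dots,y_n}$ that carries $\pi_{n|n-1}$ to $\pi_{n|n}$.

> **Algorithm 1** FPF with the universal gain
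>
> **Initialization.** Sample $X^1_0,\dots,X^N_0$ independently from $\pi_{0|0}$.
>
> **Prediction.** Move the particles by (1) on $[t_{n-1},t_n)$, with independent noises. Before $Y_n$ arrives, take a drift $u_n$ from Theorem 3.1 for the family $y\mapsto T^n_{Y_1,\dots,Y_{n-1},y}$.
>
> **Updating.** Solve $dS^i/d\lambda=K^*(\lambda)Y_n+u_n(S^i,\lambda)$ with $S^i(0)=X^i_{t_n^-}$, and set $X^i_{t_n}=S^i(1)$.

**Corollary 3.2:** *Under Assumption 2.1, let $p\ge2$ and let $\phi$ be measurable with $\mathbb E|\phi(X_{t_n})|^p<\infty$. Then Algorithm 1 satisfies*

$$\mathbb E\Big|\frac1N\sum_{i=1}^N\phi(X^i_{t_n})-\mathbb E[\phi(X_{t_n})\mid Y_1,\dots,Y_n]\Big|^p\le\frac{C(p)\,\mathbb E|\phi(X_{t_n})|^p}{N^{p/2}},\tag{8}$$

*where $C(p)$ depends only on $p$.*

**Proof:** Whichever $u_n$ is chosen, the update is the jointly smooth map $T^n_{Y_1,\dots,Y_n}$. By induction, the particles are conditionally i.i.d. with law $\pi_{n|n}$, given the observations. Apply the Marcinkiewicz–Zygmund inequality conditionally and take expectations. ∎

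Inequality (8) is the ordinary Monte Carlo bound. What is new is that a constant gain attains it, with no control error $\gamma_{n,p}$.

The choice $d=1$ and $T_y(x)=x+F(y)$ gives a smooth, dynamical counterpart of the superposition theorem of Kolmogorov (1957).

**Corollary 3.3:** *Every $F\in C^\infty(\mathbb R^m)$ can be written as $F(y)=S(1)$, where $S$ solves the scalar equation $dS/d\lambda=K^*(\lambda)y+u(S,\lambda)$ with $S(0)=0$, and $u$ is a smooth function of two variables.*

## 4. Proof of the main Theorem

Let $U\subset\mathbb R^d$ be open. We say that a gain *realizes $T$ on $Q_R$ within $U$* if there is $u\in C^\infty(\mathbb R^d\times\mathbb R)$, with compact support contained in $U\times[0,1]$, such that the time-one map of (5) is $T_y$ for all $y\in Q_R$. Such drifts remain smooth when they are rescaled in time and concatenated.

The proof has four steps. Two standard lemmas are collected in Appendix 2.

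### Step 1. One correction

Let $\xi\in\mathbb R^m$ with $\xi_i\ne0$, let $s=\pm1$, and put

$$A_i^s=e^{\mathrm i\xi_i(sx_1+y_i)}e_1,\qquad J=I+e_1e_1^T,$$

where $\mathrm i=\sqrt{-1}$. The real and imaginary parts of $A_i^s$ are functions of $x+sy_ie_1$, so their flows are letters of amplitude one. For any complex vector field $V$,

$$[A_i^s,\ e^{-\mathrm is\xi_ix_1}V]=e^{\mathrm i\xi_iy_i}\big(\partial_{x_1}V-\mathrm is\xi_iJV\big).$$

Subtracting the cases $s=1$ and $s=-1$ removes the derivative, and gives

$$e^{\mathrm i\xi_iy_i}V=\sum_{s=\pm1}\Big[A_i^s,\ \frac{\mathrm is}{2\xi_i}\,e^{-\mathrm is\xi_ix_1}J^{-1}V\Big].\tag{9}$$

Put $\mu=(m+2)/(m+1)$, so that $1<\sigma<\mu<2$.

**Lemma 4.1:** *Let $\omega,\varrho\ge1$. Let $v:\mathbb R^d\times\mathbb R^m\to\mathbb R^d$ be smooth, $2\pi\omega$-periodic in each $y_i$, and zero for $|x|\ge\varrho$. Suppose that $\varepsilon:=\|v\|_0\le\omega^{-m(m+2)}$, and put $t=(\omega^m\varepsilon)^{1/(m+1)}$. Then there is a composition $\Psi$ of at most $C\omega^m$ letters of amplitude one such that:*

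*(a) Every pulse $f$ satisfies $\|f\|_r\le C_rt$ for all $r$.*

*(b) $\Psi\circ(\mathrm{id}+v)=\mathrm{id}+v'$, where $v'$ has the same periodicity, vanishes for $|x|\ge\varrho+m+1$, and satisfies, for all $r\ge1$,*

$$\|v'\|_0\le C\omega^{4m}\varepsilon^\mu+C_r[v]_r,\qquad [v']_r\le C_r(1+[v]_r).\tag{10}$$

*(c) $\Psi_y$ is unchanged if all pulses are multiplied by one function $\chi\in C_c^\infty(\mathbb R^d)$ that equals one for $|x|\le\varrho+m+1+\max_i|y_i|$.*

**Proof:** We may assume $\varepsilon>0$. The hypothesis says that $\omega^mt\le1$.

*Smoothing.* Let $\varphi$ be a real Schwartz function on $\mathbb R^{d+m}$ whose Fourier transform equals one near zero and is supported in $[-1,1]^{d+m}$. Let $\chi_0(x)$ equal one on $\mathbb B_\varrho$ and zero outside $\mathbb B_{\varrho+1}$, with $\|\chi_0\|_r\le C_r$. Put $\bar v=\chi_0\,(\varphi*v)$. All moments of $\varphi$ of positive order vanish, so

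$$\|v-\bar v\|_0\le C_r[v]_r,\qquad\|\bar v\|_r\le C_r\varepsilon.\tag{11}$$

Moreover, $-\bar v=\operatorname{Re}\sum_\xi e^{\mathrm i\xi\cdot y}f_\xi(x)$, where $\xi$ runs over $\omega^{-1}\mathbb Z^m\cap Q_1$. There are at most $(3\omega)^m$ terms. Each $f_\xi$ is supported in $\mathbb B_{\varrho+1}$ and satisfies $\|f_\xi\|_r\le C_r\varepsilon$.

*Brackets.* Apply (9) once for each nonzero component of $\xi$. Such a component satisfies $\omega^{-1}\le|\xi_i|\le1$. After expanding into real and imaginary parts, we obtain

$$-\bar v=\omega^m\varepsilon\sum_\nu Z_\nu=t^{m+1}\sum_\nu Z_\nu,\tag{12}$$

with at most $C\omega^m$ terms, each of the form

$$Z_\nu=[V_q,[\dots,[V_1,V_0]\dots]],\qquad0\le q\le m.$$

Here $V_0$ is independent of $y$ and supported in $\mathbb B_{\varrho+1}$. Each $V_l$ with $l\ge1$ is the real or imaginary part of some $A_i^s$. All these fields satisfy $\|V_l\|_r\le C_r$.

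*Commutators.* For each $\nu$, let $\Psi_\nu=c_q(t_q)$ be the commutator of flows defined in Lemma A.1, with $t_q=(\omega^m\varepsilon)^{1/(q+1)}\le t$. It consists of at most $4^m$ letters, whose pulses satisfy (a). Since $t_q^{q+1}=t^{m+1}$, Lemma A.1 gives

$$\|\Psi_\nu-\mathrm{id}-t^{m+1}Z_\nu\|_0\le Ct^{m+2}.$$

Let $\Psi=\mathrm{id}+w$ be the composition of all the $\Psi_\nu$, in any order. Then $w$ has the periodicity of $v$.

For $l\ge1$, the flow of $V_l$ moves points by at most one in time $t_q$. By Lemma A.2 and induction on $l$, the map $c_l(t_q)$ is the identity outside $\mathbb B_{\varrho+l+1}$ and depends only on the values of $V_0,\dots,V_l$ on that ball. This proves (c) and the support statement in (b).

*Estimates.* Every partial composition of the $\Psi_\nu$ moves points by at most $C\omega^mt^{m+1}$, and the $Z_\nu$ are uniformly Lipschitz. By (12),

$$\|w+\bar v\|_0\le C(\omega^mt^{m+1})^2+C\omega^mt^{m+2}\le C\omega^{4m}\varepsilon^\mu.\tag{13}$$

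Now write

$$v'=(v-\bar v)+\big(\bar v-\bar v\circ(\mathrm{id}+v)\big)+(w+\bar v)\circ(\mathrm{id}+v).$$

The middle term is at most $C\varepsilon^2$. Together with (11) and (13), this gives the first estimate in (10).

For the second, note that $\Psi$ follows fields with $C^r$ norm at most $C_r$ for a total time at most $C\omega^mt\le C$. Gronwall's inequality, applied to the variational equations in $(x,y)$, gives $\|w\|_r\le C_r$. An $r$-th derivative of $w\circ(\mathrm{id}+v)$ is therefore a sum of bounded functions times products of derivatives of $v$ of total order at most $r$. The interpolation inequality $[v]_l\le C_r\|v\|_0^{1-l/r}[v]_r^{l/r}$ and $\|v\|_0\le1$ bound each product by $C_r(1+[v]_r)$. Since $v'=v+w\circ(\mathrm{id}+v)$, the proof is complete. ∎

### Step 2. Families close to the identity

**Proposition 4.1:** *There are $r_*$ and $\varepsilon_*>0$, depending only on $d,m,k$, with the following property. Let $T$ be a family such that $v=T^{-1}-\mathrm{id}$ vanishes outside $\mathbb B_1\times Q_2$ and $\|v\|_{r_*}\le\varepsilon_*$. Then $K^{(1)}$ realizes $T$ on $Q_1$ within $\{|x|<4\}$.*

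**Proof:** Replace $v$ by its $2\pi$-periodization in $y$. This does not change it for $y\in Q_1$.

*Rescaling.* Put $L_j=\omega_j/\delta_j=\omega_j^{b+1}$ and

$$v^{[j]}(x,y)=L_j\,v(x/L_j,\ y/\omega_j).$$

The dilation $(x,y)\mapsto(L_jx,\omega_jy)$ turns $\mathrm{id}+v$ into $\mathrm{id}+v^{[j]}$. It turns a letter of amplitude $\delta_j$ with pulse $L_j^{-1}f(L_j\,\cdot)$ into a letter of amplitude one with pulse $f$.

We start at a large index $j_0$, with $v_{j_0}=v$ and $\varrho_{j_0}=1$. Given $v_j$ vanishing for $|x|\ge\varrho_j$, we apply Lemma 4.1 to $v_j^{[j]}$, with $\omega=\omega_j$ and $\varrho=L_j\varrho_j$, and scale back. This gives a composition $\Psi_j$ of letters of amplitude $\delta_j$, with

$$\Psi_j\circ(\mathrm{id}+v_j)=\mathrm{id}+v_{j+1},\qquad\varrho_{j+1}=\varrho_j+(m+1)/L_j.$$

If $j_0$ is large, then all $\varrho_j\le2$ and $\Psi_j$ has at most $M_j$ letters.

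Put $\varepsilon_j=\|v_j^{[j]}\|_0$ and $H_j(r)=[v_j^{[j]}]_r$. Passing from scale $j$ to scale $j+1$ multiplies the supremum norm by $L_{j+1}/L_j\le\omega_j^{2(b+1)}$. It multiplies derivatives of order $r$ by at most $(\omega_j/\omega_{j+1})^{r-b-1}$. So, with $c=2(b+1)+4m$, (10) gives

$$\varepsilon_{j+1}\le\omega_j^c\big(C\varepsilon_j^\mu+C_rH_j(r)\big),\tag{14}$$

$$H_{j+1}(r)\le C_r\,\omega_j^{-(\sigma-1)(r-b-1)}\big(1+H_j(r)\big),\tag{15}$$

as long as Lemma 4.1 applies.

*The iteration never stops.* Put $\alpha=(2m+2)(c+2)$. Then $\alpha(\mu-\sigma)=c+2$ and $\alpha\ge m(m+2)$. Choose $r_*$ with $(\sigma-1)(r_*-b-1)\ge2\alpha\sigma+1$. We claim that

$$\varepsilon_j\le\omega_j^{-\alpha},\qquad H_j(r_*)\le\omega_j^{-2\alpha}\qquad(j\ge j_0).\tag{16}$$

If (16) holds at $j$, then Lemma 4.1 applies, and (14)–(15) yield

$$\varepsilon_{j+1}\le C_{r_*}\omega_j^{-2}\,\omega_{j+1}^{-\alpha},\qquad H_{j+1}(r_*)\le C_{r_*}\omega_j^{-1}\,\omega_{j+1}^{-2\alpha}.$$

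Thus (16) propagates if $j_0$ is large enough, independently of $v$. Fix such a $j_0$. The choice $\varepsilon_*=L_{j_0}^{-1}\omega_{j_0}^{-2\alpha}$ gives (16) at $j_0$, which proves the claim.

*The errors decay faster than every power of $\omega_j$.* For each $r>b+1$, the coefficient in (15) tends to zero, so $H_j(r)$ is bounded in $j$. Using (15) again,

$$H_j(r)=O\big(\omega_j^{-(1-1/\sigma)(r-b-1)}\big).$$

Suppose that $\varepsilon_j=O(\omega_j^{-\alpha'})$ for some $\alpha'\ge\alpha$. Choose $r$ so large that $H_j(r)=O(\omega_j^{-2\alpha'})$. Then (14) gives

$$\varepsilon_{j+1}=O(\omega_j^{c-\alpha'\mu})=O(\omega_j^{-\alpha'\sigma-2})=O(\omega_{j+1}^{-\alpha'-1}).$$

By induction, $\varepsilon_j=O(\omega_j^{-\alpha'})$ for every $\alpha'$.

*The drift.* In the original variables, multiply all pulses by one function $\chi\in C_c^\infty(\{|x|<4\})$ that equals one on $\mathbb B_3$. Since $\varrho_{j+1}+\delta_j\le3$, Lemma 4.1(c) shows that $\Psi_j$ is unchanged for $y\in Q_1$. Apply the letters of $\Psi_j$ in the cycles of $K^{(1)}$ on $I_j$, and put $u=0$ at all other times. By Lemma 4.1(a), for every $r$,

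$$\|u\|_{C^r(\mathbb R^d\times I_j)}\le C_r(2^jM_j)^{r+1}L_j^r\,(\omega_j^m\varepsilon_j)^{1/(m+1)}\longrightarrow0 .$$

Hence $u$ is smooth across $\lambda=1$. For $y\in Q_1$, the flow of (5) up to the end of $I_j$ is

$$\Psi_j\circ\dots\circ\Psi_{j_0}=(\mathrm{id}+v_{j+1})\circ T.$$

This tends to $T$ as $j\to\infty$, so the time-one map is $T_y$. ∎

### Step 3. Compactly supported isotopies

**Proposition 4.2:** *Let $\theta,R>0$, and let $G^t$ be an isotopy supported in a compact subset $A$ of an open set $U$. Then $\theta K^{(2)}$ realizes $G^1$ on $Q_R$ within $U$.*

**Proof:** Rescaling $y$ only changes $\theta$, so we may take $R=1$. We may also assume that $G^t_y=\mathrm{id}$ for $y\notin Q_2$. Indeed, replace $G^t_y$ by $G_y^{t\psi(y)}$, where $0\le\psi\le1$ equals one on $Q_1$ and is supported in $Q_2$.

*Fragmentation.* Cover $A$ by the interiors of finitely many balls $x_l+\mathbb B_\varrho$ with $x_l+\mathbb B_{4\varrho}\subset U$. Take smooth functions $\psi_l$, supported in these balls, whose sum is one on $A$.

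For a large integer $p$, write $G^1$ as the composition of the $p$ families $G^{i/p}\circ(G^{(i-1)/p})^{-1}$. Each has the form $\mathrm{id}+w$, where $w\to0$ in every $C^r$ as $p\to\infty$, uniformly in $i$. For large $p$, the maps

$$F_0=\mathrm{id},\qquad F_l=\mathrm{id}+(\psi_1+\dots+\psi_l)w$$

are families, and $\mathrm{id}+w=(F_0^{-1}F_1)(F_1^{-1}F_2)\cdots$. The factor $F_{l-1}^{-1}F_l$ is the identity outside the $l$-th ball, and it tends to the identity in every $C^r$ as $p\to\infty$.

So $G^1$ is a finite composition of families $DTD^{-1}$, where $D(x)=x_l+\varrho x$ for some $l$, and $T$ satisfies the hypotheses of Proposition 4.1.

*Realization of one factor.* Take any $j$ with $\vartheta:=\theta\theta_j\le\varrho$, and put $D'(x)=x_l+\vartheta x$. By Proposition 4.1 and the change of variables $D'$, the gain $\vartheta K^{(1)}$ realizes $D'TD'^{-1}$ on $Q_1$ within $U$.

Choose $f\in C_c^\infty(U;\mathbb R^d)$ equal to $\log(\vartheta/\varrho)\,(x-x_l)$ on $x_l+\mathbb B_\varrho$. Then $e^f=D'D^{-1}$ on this ball, and Lemma A.2 gives

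$$e^{-f}\circ D'TD'^{-1}\circ e^f=DTD^{-1}.$$

The part of $\theta K^{(2)}$ on $I_j$ applies this map if its two pauses carry the pulses $f$ and $-f$.

Finally, assign the finitely many factors to successive intervals $I_j$ with $j$ large, and put $u=0$ elsewhere. ∎

### Step 4. Passage to the whole space

Let $T$ be any family. Put $R_n=8n/\theta_n$ and $\Lambda_n=\mathbb B_{R_n}\times Q_{R_n}$. We construct smooth drifts $u_n$, with compact support in $\mathbb R^d\times I_n$, such that

$$u_n=0\ \text{ for }|x|\le n\quad(n\ge2),\qquad T\circ(\Phi^n)^{-1}=\mathrm{id}\ \text{ on }\Lambda_{n+1}.\tag{17}$$

Here $\Phi^n$ is the flow over $I_1\cup\dots\cup I_n$ with gain $K^*$, and $\Phi^0=\mathrm{id}$. Each $\Phi^n$ is a family, because the drifts have compact support.

*An isotopy for the remaining error.* Suppose that $u_1,\dots,u_{n-1}$ have been chosen, and let $E=T\circ(\Phi^{n-1})^{-1}$. We first find an isotopy $E^t$ with $E^1=E$.

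For $n=1$, deform $T_y$ to $T_0$ through $T_{ty}$. Next translate, and use $t^{-1}(T_0(tx)-T_0(0))$ to reach the linear map $DT_0(0)$. Then join this map to the identity in $GL^+(d)$. Reversing and smoothly concatenating these paths gives $E^t$.

For $n\ge2$, we have $E=\mathrm{id}$ on $\Lambda_n$, and we put

$$E^t_y(x)=t^{-1}E_{ty}(tx),\qquad E^0=\mathrm{id}.$$

This is the identity on $t^{-1}\Lambda_n$. It is therefore smooth at $t=0$ and is the identity on $\Lambda_n$ for all $t$.

In both cases, multiply the velocity field of $E^t$ by a function in $C_c^\infty(\mathbb R^{d+m})$ that equals one on the compact set

$$\{(E^t_y(E_y^{-1}(x)),\,y):\ (x,y)\in\Lambda_{n+1},\ 0\le t\le1\}.$$

The resulting isotopy $G^t$ satisfies $E\circ(G^1)^{-1}=\mathrm{id}$ on $\Lambda_{n+1}$. It is the identity outside $\mathbb B_{R'}\times Q_{R'}$ for some $R'>R_n$. If $n\ge2$, it is also the identity on $\Lambda_n$.

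To obtain (17), it suffices to apply $G^1$ during $I_n$ for $y\in Q_{R_{n+1}}$. For $n=1$, Proposition 4.2 does this with $U=\mathbb R^d$. For $n\ge2$, we must work within $U=\{|x|>n\}$.

*Realization away from the origin.* Take a smooth partition of unity $\psi_0,\dots,\psi_m$ on $\mathbb R^m$, with $\psi_0$ supported in $Q_{R_n}$ and $\psi_i$ supported in $\{|y_i|>R_n/2\}$ for $i\ge1$. Put $s_i=\sum_{l<i}\psi_l$ and

$$F^{i,t}_y=G_y^{s_i(y)+t\psi_i(y)}\circ\big(G_y^{s_i(y)}\big)^{-1}.$$

These are isotopies, and $G^1=F^{m,1}\circ\dots\circ F^{0,1}$.

The isotopy $F^{0,t}$ is supported in $\{R_n\le|x|\le R'\}\subset U$. By Proposition 4.2, the first copy of $\theta_nK^{(2)}$ on $I_n$ realizes $F^{0,1}$ on $Q_{R_{n+1}}$ within $U$.

For $i\ge1$, choose an inward radial field $f\in C_c^\infty(U;\mathbb R^d)$ with $e^f(\mathbb B_{R'})\subset\mathbb B_{2n}$. Put

$$\tilde F^{i,t}=\tau_i^{\theta_n}\circ e^f\circ F^{i,t}\circ e^{-f}\circ\tau_i^{-\theta_n}.$$

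This is the identity unless $R_n/2<|y_i|\le R'$. For such $y$, it is the identity outside $\theta_ny_ie_1+\mathbb B_{2n}$, and $\theta_n|y_i|>4n$. Hence $\tilde F^{i,t}$ is supported in the compact set

$$\{2n\le|x|\le2n+\theta_nR'\}\subset U.$$

Now use the five pieces of $K^*$ on $I_n$ that belong to $i$. Put the pulse $f$ in the first pause, realize $\tilde F^{i,1}$ in the copy of $\theta_nK^{(2)}$ by Proposition 4.2, and put the pulse $-f$ in the last pause. Together with the two moves, these pieces apply $F^{i,1}$. This defines $u_n$ and proves (17).

*Conclusion.* By (17), the sum $u=\sum_nu_n$ is locally finite, so $u$ is smooth. Fix $(x,y)$ and let $x^*=T_y(x)$. The solution starting at $x$ exists on $[0,1)$, since each $u_n$ has compact support.

Take $n\ge2$ so large that $(x^*,y)\in\Lambda_n$ and $n>|x^*|+\|K^*\|_0|y|$. Let $\lambda_n$ be the left endpoint of $I_n$. By (17), $S(\lambda_n)=x^*$. The curve

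$$\lambda\longmapsto x^*+\int_{\lambda_n}^\lambda K^*(s)\,y\,ds,\qquad\lambda_n\le\lambda\le1,$$

stays in $\mathbb B_n$, where $u$ vanishes at these times. It is therefore the continuation of the solution to $\lambda=1$. Since $K^*$ has integral zero over every $I_j$, we obtain $S(1)=x^*=T_y(x)$. ∎

## 5. An example and two limitations

The gain $K^*$ changes sign, and Theorem 3.1 gives no bound on the growth of $u$. Neither feature can be removed.

Take $d=m=1$, a standard Gaussian prior and $h(x)=x^2$. The posterior is proportional to

$$\exp\big[(y-\tfrac12)x^2-\tfrac12x^4\big].$$

The usual constant gain $\operatorname{Cov}(X,h(X))$ vanishes for symmetric laws, so it ignores the observation. Corollary 3.1, in contrast, gives an exact control of the form (5).

Consider any such exact control, with $K$ continuous and $u$ smooth. Its time-one map $T_y$ is increasing and preserves the median, so $T_y(0)=0$. Differentiating in $y$ gives

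$$0=\int_0^1K(\lambda)\exp\Big[\int_\lambda^1\partial_xu(S(s),s)\,ds\Big]d\lambda .$$

Since the posterior depends on $y$, $K$ is not identically zero. Hence **the gain must take both signs**.

If $|\partial_xu|\le A$, then $|T_y(x)|\ge e^{-A}|x|$. The posterior would then have tails at least as heavy as those of some Gaussian, which is false. Hence **the drift cannot be globally Lipschitz**. This second restriction applies equally to the theoretical FPF.

**Remark 5.1:** For $m\ge2$, Theorem 3.1 necessarily loses a fixed proportion of derivatives. Let $r,s\ge1$. Suppose that every family with $T-\mathrm{id}$ supported in $\mathbb B_1\times Q_1$ and small in $C^r$ could be realized with a uniform bound on $\|u\|_s$. By Gronwall's inequality, the map $u\mapsto T|_{\mathbb B_1\times Q_1}$ is then Lipschitz for the supremum norms on fixed bounded sets. The $\varepsilon$-entropies of the two function classes have orders $\varepsilon^{-(d+1)/s}$ and $\varepsilon^{-(d+m)/r}$ (Kolmogorov & Tikhomirov, 1959). Therefore $r/s\ge(d+m)/(d+1)$. This is the classical Kolmogorov–Vitushkin argument. It shows that the count of variables in the Introduction is a real constraint at finite smoothness, although it does not prevent a $C^\infty$ solution.

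## 6. Conclusion

We have shown that the Bayes update of every smooth model admits an exact control that is affine in the observation, has a constant gain, and is fixed before the observation arrives. One gain serves all models. The bias of constant-gain filters is therefore due to the particular gain and drift that are used, and is not forced by the constant-gain structure.

Our drift is built from the exact densities, and the construction gives no useful bound on its cost. Two questions remain open. One is whether a gain with finitely many sign changes can be universal. The other is whether a good drift can be learned efficiently from particles.

## References

Agrachev, A., Baryshnikov, Y., & Sarychev, A. (2016). Ensemble controllability by Lie algebraic methods. *ESAIM: Control, Optimisation and Calculus of Variations*, 22, 921–938.

Agrachev, A., & Caponigro, M. (2009). Controllability on the group of diffeomorphisms. *Annales de l'Institut Henri Poincaré C*, 26, 2503–2509.

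Agrachev, A., & Sarychev, A. (2020). Control in the spaces of ensembles of points. *SIAM Journal on Control and Optimization*, 58, 1579–1596.

Banyaga, A. (1997). *The structure of classical diffeomorphism groups*. Kluwer.

Beauchard, K., Coron, J.-M., & Rouchon, P. (2010). Controllability issues for continuous-spectrum systems and ensemble controllability of Bloch equations. *Communications in Mathematical Physics*, 296, 525–557.

Berger, P., Gourmelon, N., & Helfter, M. (2022). *Every diffeomorphism is a total renormalization of a close to identity map*. arXiv:2210.09064.

Chen, X., Luo, X., Shi, J., & Yau, S. S.-T. (2022). General convergence result for continuous-discrete feedback particle filter. *International Journal of Control*, 95, 2972–2986.

Daum, F., & Huang, J. (2008). Particle flow for nonlinear filters with log-homotopy. *Proceedings of SPIE*, 6969.

Greene, R. E., & Shiohama, K. (1979). Diffeomorphisms and volume-preserving embeddings of noncompact manifolds. *Transactions of the AMS*, 255, 403–414.

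Gugat, M. (2026). *Exact ensemble controllability for neural differential equations via neural interpolation*. arXiv:2607.21112.

Kolmogorov, A. N. (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR*, 114, 953–956.

Kolmogorov, A. N., & Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14(2), 3–86.

Li, J.-S., & Khaneja, N. (2009). Ensemble control of Bloch equations. *IEEE Transactions on Automatic Control*, 54, 528–536.

Mauhart, M., & Michor, P. W. (1992). Commutators of flows and fields. *Archivum Mathematicum*, 28.

Moser, J. (1961). A new technique for the construction of solutions of nonlinear differential equations. *Proceedings of the National Academy of Sciences*, 47, 1824–1831.

Moser, J. (1965). On the volume elements on a manifold. *Transactions of the AMS*, 120, 286–294.

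Pelayo, Á., & Tang, X. (2016). *Moser stability for volume forms on noncompact fiber bundles*. arXiv:1607.03800.

Reich, S. (2011). A dynamical systems framework for intermittent data assimilation. *BIT Numerical Mathematics*, 51, 235–249.

Spantini, A., Baptista, R., & Marzouk, Y. (2022). Coupling techniques for nonlinear ensemble filtering. *SIAM Review*, 64, 921–953.

Taghvaei, A., de Wiljes, J., Mehta, P. G., & Reich, S. (2018). Kalman filter and its modern extensions for the continuous-time nonlinear filtering problem. *Journal of Dynamic Systems, Measurement, and Control*, 140(3).

Taghvaei, A., & Hosseini, B. (2022). An optimal transport formulation of Bayes' law for nonlinear filtering algorithms. In *IEEE Conference on Decision and Control*.

Taghvaei, A., & Mehta, P. G. (2023). *A survey of feedback particle filter and related controlled interacting particle systems (CIPS)*. arXiv:2301.00935.

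Wang, R., Sun, P., & Luo, X. (2026). *Error estimates of the gain approximation by Hermite-Galerkin method in feedback particle filter*. arXiv:2604.02735.

Yang, T., Blom, H. A. P., & Mehta, P. G. (2014). The continuous-discrete time feedback particle filter. In *American Control Conference* (pp. 648–653).

Yang, T., Mehta, P. G., & Meyn, S. P. (2013). Feedback particle filter. *IEEE Transactions on Automatic Control*, 58, 2465–2480.

## Appendices

### Appendix 1. About Proposition 2.1

**Proof of (i):** For $d=1$, the two distribution functions are jointly smooth and have positive $x$-derivatives. The increasing rearrangement is then the required family.

Let $d\ge2$. Put $A_0=\{|x|<1\}$ and $A_n=\{n-1<|x|<n+1\}$ for $n\ge1$. These sets are connected, and those with indices of the same parity are disjoint. Take a radial partition of unity $\psi_n\in C_c^\infty(A_n)$. For a regular density $p$, put

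$$q_n=\psi_n\,\frac{\int\psi_np\,dx}{\int\psi_n\,dx},\qquad f_n=\psi_np-q_n .$$

Each $f_n$ has integral zero and is supported in $\operatorname{supp}\psi_n$. The compactly supported Poincaré lemma, whose solution operator is linear and preserves smooth dependence on parameters, gives $f_n=\nabla\cdot w_n$. Here $w_n$ is jointly smooth and is supported in a compact subset of $A_n$ that does not depend on $y$.

The densities $p_t=p-t\sum_{n\text{ even}}f_n$ are positive for $0\le t\le1$. They solve the continuity equation with velocity $\sum_{n\text{ even}}w_n/p_t$. This field is complete, since its summands have disjoint, locally finite compact supports. Its flow is thus a family carrying $p$ to $p_1$. Repeating the argument with the odd indices carries $p_1$ to $q=\sum_nq_n$.

The density $q$ is positive, jointly smooth, radial, and constant in $x$ near the origin. Let $q^0,q^1$ be obtained in this way from $p^0,p^1$. The radial map that matches the masses of centered balls carries $q^0$ to $q^1$. Away from the origin, it is jointly smooth with positive radial derivative, by the implicit function theorem. Near the origin, locally uniformly in $y$, it equals

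$$x\mapsto\big(q^0(0;y)/q^1(0;y)\big)^{1/d}x .$$

So it is a family. Composing the transports $p^0\to q^0\to q^1\to p^1$ proves (i).

**Proof of (ii):** Every $y$-derivative of $\exp(-|y-h(x)|^2/2)$ is bounded uniformly in $(x,y)$. Multiplying a regular density by this likelihood and normalizing therefore gives a regular density.

For the prediction step, let $\kappa$ be the transition kernel of (1) over time $\Delta t$. For every probability measure $\nu$, the measure $\nu\kappa$ has a smooth, strictly positive density. This follows from interior regularity and the strong maximum principle for the Fokker–Planck equation. The linear map $\nu\mapsto\nu\kappa$ is bounded from finite signed measures to $L^1$. By the closed graph theorem, it is also continuous into $C^\infty(\mathbb R^d)$. Prediction thus preserves regularity, and induction on $n$ proves (ii). ∎

### Appendix 2. Some technical lemmas

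**Lemma A.1 (cf. Mauhart & Michor, 1992):** *Let $V_0,\dots,V_q$ be smooth real vector fields with $\|V_l\|_{q+2}\le A$. Define*

$$c_0(t)=e^{tV_0},\qquad c_l(t)=e^{-tV_l}\circ c_{l-1}(t)\circ e^{tV_l}\circ c_{l-1}(t)^{-1}.$$

*Then, for $0\le t\le1$,*

$$\big\|c_q(t)-\mathrm{id}-t^{q+1}[V_q,[\dots,[V_1,V_0]\dots]]\big\|_0\le C(d,q,A)\,t^{q+2}.$$

**Proof:** Suppose that the Taylor expansion of $c_{l-1}(t)$ begins with $\mathrm{id}+t^lZ$. Consider

$$e^{-sV_l}\circ c_{l-1}(t)\circ e^{sV_l}\circ c_{l-1}(t)^{-1}(x)-x.$$

This function vanishes at $s=0$, and its expansion in $t$ begins with $t^l\big((e^{sV_l})^*Z-Z\big)(x)$. It is therefore $st^l$ times a smooth function whose value at $s=t=0$ is $[V_l,Z](x)$. Setting $s=t$ identifies the leading term of $c_l$.

Finally, $c_q(t)$ is a composition of at most $4^q$ flows. Its $(q+2)$-th derivative in $t$ is thus bounded on $[0,1]$ in terms of $d$, $q$ and $A$, and Taylor's theorem gives the estimate. ∎

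**Lemma A.2:** *Let $g,P,P'$ be diffeomorphisms of $\mathbb R^d$. Suppose that $g$ is the identity outside a set $A$, and that $P=P'$ on $A$. Then $PgP^{-1}=P'gP'^{-1}$, and this map is the identity outside $P(A)$.*

**Proof:** We have $g(A)=A$. Both conjugates send $P(x)$ to $P(g(x))$ for $x\in A$, and both fix every point outside $P(A)=P'(A)$. ∎
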